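\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\ALG}{\mathtt{ALG}}
\newcommand{\Dom}{\mathtt{Dominate}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\sd}{\preceq_{\mathsf{SD}}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\fm}{f_{\max}}

\title{Semi-Bandit Learning for Monotone Problems with\\
Logarithmic Dependence on the Support Size}
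\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for stochastic optimization take the distributions of $n$ random variables as input.
For ``monotone'' problems, Agarwal, Ghuge, Nagarajan and Zhuo showed that any approximation
algorithm can be made to learn these distributions over $T$ periods from semi-bandit feedback.
The best regret bound known for this task is $\Ot(\sqrt{nkT})$, where $k$ is the support size.
The factor $\sqrt k$ has so far been removed only under further assumptions, such as strong
monotonicity. \emph{Is monotonicity alone enough for $\Ot(\sqrt{nT})$ regret?} We show that it
is. For every monotone problem and every approximation algorithm, we give a polynomial time
learning algorithm that keeps the approximation ratio and has regret
$O(\sqrt{nT(\log k+\log^3T)})$. This is optimal up to logarithmic factors in $n$, $k$ and $T$
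simultaneously. We also prove that the exponent of $\log k$ cannot be lowered. For continuous
distributions and policies of bounded variation, our method improves the best known regret from
$\Ot(n^{3/4}\sqrt T)$ to $\Ot(\sqrt{nT})$.
\end{abstract}

\setcounter{tocdepth}{2}
{\small\tableofcontents}

\section{Introduction}

In a stochastic optimization problem, a policy probes independent random variables one at a time,
and it may use the values seen so far to decide what to do next. The variables often have many
possible values, as in the following two examples.

\medskip\noindent{\bf Stochastic knapsack.}
Each of $n$ items has a known reward and a random size, which is revealed when the item is
inserted. Items are inserted until the knapsack overflows, and the aim is to maximize the expected
reward of the items that fit \citep{DGV08}. An adaptive $(\frac12-\epsilon)$-approximation is
known \citep{Ma18}. With integer sizes, the number of possible values is as large as the capacity.

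\medskip\noindent{\bf Stochastic covering knapsack.}
Here the costs are known and the rewards are random. The aim is to collect a target reward at
minimum expected cost, and there is an adaptive $3$-approximation \citep{DHK16}. The number of
possible values is as large as the target.

\medskip
Suppose that the distributions are unknown, that the problem is solved in each of $T$ periods, and
that only the probed variables are observed. \citet{AGNZ} gave a general reduction for this
setting. If the optimal value is monotone in the distributions, they turn any approximation
algorithm into a learning algorithm with regret $\Ot(n(\sqrt{kT}+k))$, where $k$ is the support
size. \citet{ZN26} and \citet{HKS26} recently improved this to $\Ot(\sqrt{nkT})$. Even the improved
bound says nothing until $T$ exceeds $nk$, which is enough time to learn all the distributions
outright. The known lower bound for monotone problems is only $\Omega(\sqrt{nT})$. We close this
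gap up to logarithmic factors.

\subsection{Problem Setup}\label{sec:setup}

We use the model of \citet{AGNZ}.

\paragraph{Stochastic Optimization.}
Item $i\in[n]$ has a random variable $X_i\sim D_i$. These variables are independent, and we write
$\bD=D_1\times\dots\times D_n$. Except in \S\ref{sec:general}, each $X_i$ takes values in a known
set of at most $k$ reals, called its \emph{domain}.

A \emph{policy} $\sigma$ is a decision tree. An internal node $v$ is labeled by an item and has a
child $va$ for each value $a$ in the domain of that item. No item occurs twice on a root-leaf path.
Each leaf carries an objective value in $[0,\fm]$. We write $f(\sigma,\bx)$ for the value of the
leaf reached under realization $\bx$, and $f(\sigma|\bD)=\E_{\bx\sim\bD}[f(\sigma,\bx)]$. A problem
specifies an arbitrary set of feasible policies, which does not depend on $\bD$. The minimum (or
maximum) of $f(\sigma|\bD)$ over this set is $\OPT(\bD)$.

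An \emph{$\alpha$-approximation algorithm} $\ALG$ maps any product distribution $\bE$ to a feasible
policy $\sigma$ with $f(\sigma|\bE)\le\alpha\cdot\OPT(\bE)$. For maximization the inequality is
reversed and $\alpha\le1$. We allow $\ALG$ to be randomized, with its guarantee holding in
expectation. This covers randomized policies, whose coins can be tossed in advance. As usual, the
tree is given implicitly: on any realization, the policy can be executed and its value computed in
polynomial time. Running times count elementary operations on real numbers.

\paragraph{The Online Semi-Bandit Setting.}
The learner knows the problem and the horizon $T\ge\max\{n,2\}$, but not $\bD$. In period $t$ it
picks a feasible policy $\sigma^t$, which is executed on a fresh $\bx^t\sim\bD$. It sees $x^t_i$
only for those items $i$ that are probed. For minimization, the \emph{$\alpha$-regret} is
\[
\alpha\text{-}R(T)\;=\;\sum_{t=1}^T\Big(\E\big[f(\sigma^t|\bD)\big]-\alpha\cdot\OPT(\bD)\Big),
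\]
and for maximization it is the negative of this sum.

\subsection{Main Result and Techniques}

For a distribution $D$ on $\R$, let $\overline D(a)=\Pr_{X\sim D}[X\ge a]$. We say that $E$
\emph{stochastically dominates} $D$, written $D\sd E$, if $\overline D\le\overline E$ everywhere.
For product distributions, $\bD\sd\bE$ means that $D_i\sd E_i$ for all $i$.

\begin{definition}[Monotonicity]
A problem is \emph{monotone} if either $\OPT(\bE)\le\OPT(\bD)$ for all $\bD\sd\bE$, or
$\OPT(\bE)\ge\OPT(\bD)$ for all $\bD\sd\bE$.
\end{definition}

\begin{theorem}\label{thm:main}
Every monotone problem with an $\alpha$-approximation algorithm $\ALG$ has a polynomial time
semi-bandit learning algorithm with
\[
\alpha\text{-}R(T)\;=\;O\Big(\fm\sqrt{nT\,(\log k+\log^3T)}\Big).
\]
In each period, the algorithm calls $\ALG$ once and simulates the returned policy at most $n^2k$
times.
\end{theorem}

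The hypotheses are those of the main theorem of \citet{AGNZ}. Under the same hypotheses,
\citet{ZN26} obtain $O(\fm\sqrt{nkT}\log^{3/2}T)$. They and \citet{HG26} also obtain
$O(\fm\sqrt{nT}\log^{3/2}T)$ under \emph{strong} monotonicity, which requires that the policy
$\ALG(\bE)$ itself gets no worse when $\bE$ is replaced by a more favorable distribution.
Theorem~\ref{thm:main} attains this last bound without strong monotonicity, for all
$k\le\exp(\log^3T)$. See Table~\ref{tab:compare}.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Result & Assumption besides monotonicity & $\alpha$-regret\\
\midrule
\citet{AGNZ} & support size $k$ & $n(\sqrt{kT}+k)$\\
\citet{ZN26}, \citet{HKS26} & support size $k$ & $\sqrt{nkT}$\\
\citet{ZN26}, \citet{HG26} & strong monotonicity & $\sqrt{nT}$\\
\citet{HG26} & variation $V$ & $(1+V)n^{3/4}\sqrt T$\\
\midrule
Theorem~\ref{thm:main} & known domain of size $k$ & $\sqrt{nT\log k}$\\
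Theorem~\ref{thm:general} & unknown support of size $k$ & $\sqrt{nT}+nk$\\
Theorem~\ref{thm:general} & variation $V$ & $\sqrt{nT}+nV$\\
\bottomrule
\end{tabular}
\caption{Reductions for monotone problems with $\fm=1$. Factors polylogarithmic in $T$ (and, in the
first row, in $k$) are omitted.}\label{tab:compare}
\end{table}

Theorem~\ref{thm:main} is optimal up to logarithmic factors, because multi-armed bandits are a
monotone problem with regret $\Omega(\sqrt{nT})$ \citep[Appendix~B]{AGNZ}. Monotonicity is needed:
without it, the regret can be $\Omega(\min\{T,\sqrt{nkT}\})$ \citep{HKS26}.

\medskip\noindent{\bf Technical Overview.}
As in earlier reductions, we run $\ALG$ on an optimistic distribution $\bE$. By monotonicity, the
regret of a period is then at most the gap between $f(\sigma|\bD)$ and $f(\sigma|\bE)$, where
$\sigma=\ALG(\bE)$. The $\sqrt{nkT}$ bounds control this gap for all policies at once, and this
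forces a polynomial dependence on $k$. The tail probabilities of $D_i$ can be learned at a rate
free of $k$. However, monotonicity constrains only the optimal value, so $\sigma$ may exploit fine
features of $\bE$ that the tails do not detect.

We use the samples only to estimate tails, and we choose the fine features so as to \emph{defeat
the policies that $\ALG$ has returned}. For each item we keep a distribution $P_i$ whose tails
respect lower confidence bounds. A small shift of $P_i$ gives the optimistic distribution $E_i$.
After each period we reweight $P_i$ towards the values that would have been bad for $\sigma$. Our
stability lemma says, roughly, that for a minimization problem with $\fm=1$ and step size $\eta$,
\[
f(\sigma|\bD)-f(\sigma|\bE)\;\lesssim\;
\frac1\eta\Big(\text{expected drop in }\sum_i\KL(D_i\|P_i)\;+\;\sum_iQ_i(\sigma)\,h^2(P_i,E_i)\Big)+\eta .
\]
Here $Q_i(\sigma)$ is the probability of probing $i$, and $h$ is the Hellinger distance. The
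potential $\sum_i\KL(D_i\|P_i)$ starts at $n\ln k$ or less, and this is the only place where $k$
enters. The Hellinger term compares $P_i$ with its own shift, so it is $\Ot(1/m)$ after $m$ samples
whatever $k$ is. We never need $P_i$ to be close to $D_i$ in total variation.

Two features of the update give the optimal dependence on $n$. First, the weights are continuation
values of $\sigma$, chosen so that the changes in the $n$ potentials telescope along the executed
path. The second-order error is thus paid once per period, instead of once per probe. Second, we
multiply by the \emph{square root} of the continuation value. This creates a negative variance term
at each node, which absorbs the first-order effect of the mismatch between $P_i$ and $E_i$.

\subsection{Additional Results and Applications}

Now let the $D_i$ be arbitrary distributions on $[0,1]$, and let policies be measurable. Following
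\citet{HG26}, we say that $\ALG$ has \emph{variation at most $V$} if, for every policy $\sigma$
that it returns, every $i$ and every $\bx_{-i}$, the function $x_i\mapsto f(\sigma,\bx)/\fm$ has
total variation at most $V$ on $[0,1]$.

\begin{theorem}\label{thm:general}
Consider a monotone problem on $[0,1]^n$ with an $\alpha$-approximation algorithm of variation at
most $V$, where each $D_i$ has an unknown support of size at most $k$. Either $V$ or $k$ may be
infinite. There is a polynomial time semi-bandit learning algorithm, which knows neither $V$ nor
$k$, with
\[
\alpha\text{-}R(T)\;=\;O\Big(\fm\big(\sqrt{nT}\log^{3/2}T+n\min\{V,k\}\log^2T\big)\Big).
\]
\end{theorem}

As $T\ge n$, this improves the $\Ot((1+V)n^{3/4}\sqrt T)$ bound of \citet{HG26}, who showed that
the exponent $3/4$ is tight for their algorithm. They also note that bounded variation follows
from the assumptions that \citet{AGNZ} make for continuous distributions.

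Unlike under strong monotonicity, some dependence on $k$ has to remain in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
For every $n\ge20$ and every $k$ larger than an absolute constant, there is a monotone problem with
$n$ items and domains of size at most $k$ on which every semi-bandit learning algorithm has, for
some $\bD$,
\[
1\text{-}R(T)\;=\;\Omega\Big(\frac{\fm}{\log n}\cdot\min\Big\{T,\;\frac{n\log k}{\log\log k}\Big\}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower} and does not restrict running time. At
$T=\Theta(n\log k/\log\log k)$, the bound matches Theorem~\ref{thm:main} up to a factor
polylogarithmic in $T$ alone. In particular, no bound of the form
$\fm\sqrt{nT}\,(\log k)^c\,\mathrm{polylog}(T)$ with $c<\frac12$ is possible. Applications are
given in \S\ref{sec:apps}.

\subsection{Related Work}

For prophet inequality and Pandora's box, \citet{GKSW24} obtained $\Ot(\mathrm{poly}(n)\sqrt T)$
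regret under bandit feedback, and \citet{Liu25} obtained $\Ot(\sqrt{nT})$ under semi-bandit
feedback. The general reductions of \citet{ZN26} and \citet{HG26} run $\ALG$ on a shifted empirical
distribution and use a chain rule for the Hellinger distance. \citet{HG26} show that, with
monotonicity alone and unrestricted supports, their algorithm can have linear regret even for one
item. \citet{HKS26} use an optimistic dynamic program, which needs no monotonicity but may take
exponential time. Its regret is $\Ot(\sqrt{nT})$ when the continuation values have simple level
sets. They point out that monotonicity does not imply this condition.

Several of our ingredients are known. The optimistic call to $\ALG$, and the argument that charges
an item only when it is probed, are from \citet{AGNZ}. Shifting tails by a variance-dependent
amount, and the fact that such a shift is small in Hellinger distance, are due to \citet{GHZ19} and
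\citet{GHTZ21}; we prove a convenient variant. Multiplicative weights with a relative entropy
potential are classical \citep{FS99}. So are relative entropy projections \citep{Csi75} and the use
of concave majorants for order constraints \citep{BBBB72}.

The idea of correcting a synthetic distribution only on the tests that actually arise appears in
private multiplicative weights \citep{HR10}. In model-based reinforcement learning, \citet{RB12}
and \citet{Vem23} play a no-regret model learner against a planner, and \citet{Ayo20} fit a model
only to the value functions encountered. Our contribution is an update of this kind that preserves
independence and optimism, works with semi-bandit feedback, and loses only a factor $\sqrt n$.

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{A normal form.}
Define the \emph{loss} $\ell=f/\fm$ for minimization and $\ell=1-f/\fm$ for maximization, so that
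$\ell\in[0,1]$. By reversing the order of the values if necessary, we assume that $\OPT(\bE)$ is at
least as good as $\OPT(\bD)$ whenever $\bD\sd\bE$. In that case the expectation of
$f(\ALG(\bE)|\bE)$ is at least as good as $\alpha\cdot\OPT(\bD)$. So, for both kinds of objective,
if $\bD\sd\bE$ then playing $\sigma=\ALG(\bE)$ for one period adds at most
\begin{equation}\label{eq:optimism}
\fm\cdot\E\big[\ell(\sigma|\bD)-\ell(\sigma|\bE)\big]
\end{equation}
to the $\alpha$-regret. Our upper bounds use monotonicity nowhere else. Only the order of a finite
domain matters, so we write it as $[k]$. Items with fewer values are treated in the same way.

\paragraph{Distances.}
For distributions $P,E$ on $[k]$, let
\[
\KL(P\|E)=\sum_aP(a)\ln\frac{P(a)}{E(a)}\qquad\text{and}\qquad
h^2(P,E)=\sum_a\Big(\sqrt{P(a)}-\sqrt{E(a)}\Big)^2\le2 .
\]

\paragraph{Accurate samples.}
Let $\theta(u)=\arcsin\sqrt u$ for $u\in[0,1]$, and let $\delta_m=\sqrt{4\ln T/\max\{m,1\}}$. Given
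$m$ samples, let $\widehat u(a)$ be the fraction of them that are at least $a$, with
$\widehat u\equiv0$ if $m=0$. The samples are \emph{accurate for $D$} if
\[
\big|\theta(\widehat u(a))-\theta(\overline D(a))\big|\le\delta_m\qquad\text{for all }a\in\R.
\]
An empty list of samples is always accurate, since $\delta_0>\pi/2$.

\begin{lemma}\label{lem:accurate}
For any distribution $D$ on $\R$, a list of $m\ge1$ i.i.d.\ samples from $D$ is accurate for $D$
with probability at least $1-2mT^{-4}$.
\end{lemma}
\begin{proof}
Let $Y$ be the average of $m$ i.i.d.\ Bernoulli variables of mean $u$. The Chernoff--Hoeffding
bound \citep{Hoe63} states that $\Pr[Y\ge y]$ for $y\ge u$, and $\Pr[Y\le y]$ for $y\le u$, are at
most $e^{-m\,\mathrm{kl}(y\|u)}$, where $\mathrm{kl}$ is the binary relative entropy. By Jensen's
inequality, and $\cos z\le e^{-z^2/2}$ for $|z|\le\pi/2$,
\[
\mathrm{kl}(y\|u)\ge-2\ln\big(\sqrt{yu}+\sqrt{(1-y)(1-u)}\big)
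=-2\ln\cos(\theta(y)-\theta(u))\ge(\theta(y)-\theta(u))^2 .
\]
First restrict $a$ to a fixed finite set. For $j\in[m]$, let $a_j$ be the least $a$ with
$\theta(\overline D(a))<\theta(j/m)-\delta_m$, if there is one. Suppose that
$\theta(\widehat u(a))>\theta(\overline D(a))+\delta_m$ for some $a$, and write
$\widehat u(a)=j/m$. Then $a_j\le a$, so $\widehat u(a_j)\ge j/m$. For each $j$, the last event has
probability at most $e^{-m\delta_m^2}=T^{-4}$. Deviations in the other direction are symmetric, so
the total failure probability is at most $2mT^{-4}$. This bound does not depend on the finite set,
so it holds for all rational $a$ together. It extends to all real $a$ because tails are
left-continuous.
\end{proof}

\section{The Online Framework}\label{sec:framework}

The algorithm keeps a \emph{model} $M_i$ for each item, which is a distribution on $[k]$ with full
support. It has two subroutines. The first turns a model into an optimistic distribution, and the
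second updates the model after a policy has been played.

\paragraph{Computing a dominating distribution.}
The next result is proved in \S\ref{sec:dominate}.

\begin{theorem}\label{thm:dominate}
There is a polynomial time algorithm $\Dom$ that takes a distribution $M$ on $[k]$ with full
support, together with $m\le T$ samples. It returns distributions $P$ and $E$ on $[k]$, where $P$
has full support, such that:
\begin{enumerate}
\item[(i)] $h^2(P,E)\le\epsilon(m):=32\ln T\,(3+\ln T)/\max\{m,1\}$;
\item[(ii)] if the samples are accurate for a distribution $C$ on $[k]$, then $C\sd E$ and
$\KL(C\|P)\le\KL(C\|M)$.
\end{enumerate}
\end{theorem}

\paragraph{Reweighting.}
Fix a step size $\eta\in(0,1]$. Suppose that we have product distributions $\bP$ and $\bE$ and have
just executed a policy $\sigma$. For each internal node $v$ on the executed path we do the
following, where $i$ is the label of $v$. For every $a\in[k]$, simulate $\sigma$ from the child
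$va$, independently $n$ times, drawing the values of all further items from $\bE$. Let
$\widehat W(va)$ be $1$ plus $\eta$ times the average loss of these simulations. Then set
\begin{equation}\label{eq:update}
P_i'(a)=\frac{P_i(a)\sqrt{\widehat W(va)}}{Z_v},\qquad\text{where}\quad
Z_v=\sum_{b}P_i(b)\sqrt{\widehat W(vb)} .
\end{equation}
For an item that was not probed, set $P_i'=P_i$. We call $\bP'$ the \emph{reweighting} of $\bP$.
Note that $P_i'$ depends on the node at which $i$ was probed, but not on the value of $X_i$ seen
there.

\begin{algorithm}[h]
\caption{\textsc{Reweighted Optimism}}\label{alg:main}
\begin{algorithmic}[1]
\State let $\Lambda=\ln k+96(3+\ln T)^3$ and $\eta=\min\{1,\sqrt{n\Lambda/T}\}$.
\State let $M_i^1$ be uniform on $[k]$ for each item $i$.
\For{$t=1,\dots,T$}
\State for each $i$, let $(P_i^t,E_i^t)$ be the output of $\Dom$ on $M_i^t$ and the past samples of $X_i$.
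\State play $\sigma^t=\ALG(\bE^t)$ and record the values of the probed items.
\State let $\bM^{t+1}$ be the reweighting \eqref{eq:update} of $\bP^t$, using $\sigma^t$ and $\bE^t$.
\EndFor
\end{algorithmic}
\end{algorithm}

We now analyze Algorithm~\ref{alg:main}. Let $N_i^t$ be the number of probes of item $i$ before
period $t$. Let $G_t$ be the \emph{good event} that, for every $i$ and every $m\le N_i^t$, the
first $m$ samples of $X_i$ are accurate for $D_i$. This event is determined before period $t$, and
$G_{t+1}\subseteq G_t$.

\begin{lemma}\label{lem:good}
For every $t\le T$, we have $\Pr[G_t]\ge1-1/T$.
\end{lemma}
\begin{proof}
The decision to probe $i$ in a period is independent of its value in that period. So we may
generate the samples of $X_i$ by reading successive entries of an i.i.d.\ sequence. By
Lemma~\ref{lem:accurate}, the failure probability is at most $n\sum_{m<T}2mT^{-4}\le n/T^2\le1/T$.
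\end{proof}

Define the potential $\Phi(\bP)=\sum_i\KL(D_i\|P_i)\ge0$. Let $Q_i(\sigma)$ be the probability
that $\sigma$ probes $i$ when it is run on $\bD$. The following lemma, proved in
\S\ref{sec:stable}, is the main step.

\begin{lemma}[Stability lemma]\label{lem:stable}
Let $\sigma$ be any policy and let $\bP,\bE$ be any product distributions, where $\bP$ has full
support. Execute $\sigma$ on $\bx\sim\bD$, and let $\bP'$ be the reweighting of $\bP$. Then
\[
\ell(\sigma|\bD)-\ell(\sigma|\bE)\;\le\;
\frac2\eta\Big(\Phi(\bP)-\E[\Phi(\bP')]+3\sum_{i=1}^nQ_i(\sigma)\,h^2(P_i,E_i)\Big)+\eta ,
\]
where the expectation is over $\bx$ and the simulations.
\end{lemma}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}\label{sec:complete}

\paragraph{Summing over periods.}
Condition on a history before period $t$ for which $G_t$ holds. Theorem~\ref{thm:dominate} gives
$\bD\sd\bE^t$, $\Phi(\bP^t)\le\Phi(\bM^t)$ and $h^2(P_i^t,E_i^t)\le\epsilon(N_i^t)$. We bound the
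regret of this period by \eqref{eq:optimism}, and then apply Lemma~\ref{lem:stable} conditionally
on $\sigma^t$. If $G_t$ fails, the period adds at most $\fm$ to the regret. By
Lemma~\ref{lem:good}, such periods add at most $\fm$ in total, in expectation. Hence
\begin{equation}\label{eq:sum}
\frac{\alpha\text{-}R(T)}{\fm}\le
\frac2\eta\,\E\Big[\sum_{t=1}^T\1_{G_t}\big(\Phi(\bM^t)-\Phi(\bM^{t+1})\big)\Big]
+\frac6\eta\sum_{i=1}^n\E\Big[\sum_{t=1}^TQ_i(\sigma^t)\,\epsilon(N_i^t)\Big]+\eta T+1 .
\end{equation}

\paragraph{The potential term.}
On every run, the periods in which $G_t$ holds form an initial segment of $[T]$. So the first sum
telescopes. It is at most $\Phi(\bM^1)\le n\ln k$, because $\Phi\ge0$ and each $M_i^1$ is uniform.

\paragraph{The Hellinger term.}
Given the past and $\sigma^t$, item $i$ is probed in period $t$ with probability $Q_i(\sigma^t)$.
Each such probe increases $N_i^t$ by one. Therefore
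\begin{equation}\label{eq:count}
\E\Big[\sum_{t=1}^T\frac{Q_i(\sigma^t)}{\max\{N_i^t,1\}}\Big]
=\E\Big[\sum_{t=1}^T\frac{\1[i\text{ is probed in period }t]}{\max\{N_i^t,1\}}\Big]
\le\sum_{m=0}^{T-1}\frac1{\max\{m,1\}}\le2+\ln T .
\end{equation}
So the second expectation in \eqref{eq:sum} is at most $32(3+\ln T)^3$ for each $i$.

\medskip
Altogether, $\alpha\text{-}R(T)/\fm\le2n\Lambda/\eta+\eta T+1$. If $n\Lambda\le T$, this is at most
$4\sqrt{nT\Lambda}$ by the choice of $\eta$. Otherwise the trivial bound $T$ is at most
$\sqrt{nT\Lambda}$. Finally, a period has at most $n$ probes, and each needs at most $nk$
simulations. This proves Theorem~\ref{thm:main}. \qed

\subsection{Proving the Stability Lemma}\label{sec:stable}

For a node $v$ of $\sigma$, let $W(v)$ be $1$ plus $\eta$ times the expected loss when $\sigma$ is
started at $v$ and all further values are drawn from $\bE$. This is defined even if $v$ is reached
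with probability zero. All values of $W$ and $\widehat W$ lie in $[1,1+\eta]$. If $v$ is labeled by
$i$, then
\begin{equation}\label{eq:W}
W(v)=\sum_aE_i(a)\,W(va),\qquad\E[\widehat W(va)]=W(va),\qquad
\mathrm{Var}[\widehat W(va)]\le\frac{\eta^2}{4n}.
\end{equation}

\paragraph{The update at one node.}
We state this step for an arbitrary comparison distribution $C$, as it is used again in
\S\ref{sec:general}.

\begin{claim}\label{cl:node}
Fix a node $v$ labeled by $i$, and let $P_i'$ be given by \eqref{eq:update}. For any distribution
$C$ on $[k]$, in expectation over the simulations,
\[
\E\big[\KL(C\|P_i)-\KL(C\|P_i')\big]\;\ge\;
\frac12\Big(\E_{a\sim C}[\ln W(va)]-\ln W(v)\Big)-3h^2(P_i,E_i)-\frac{\eta^2}{16n}.
\]
\end{claim}
\begin{proof}
By \eqref{eq:update},
\begin{equation}\label{eq:drop}
\KL(C\|P_i)-\KL(C\|P_i')=\frac12\sum_aC(a)\ln\widehat W(va)-\ln Z_v .
\end{equation}
For $z,w\ge1$, Taylor's theorem gives $\ln z\ge\ln w+(z-w)/w-(z-w)^2/2$. So \eqref{eq:W} implies
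\begin{equation}\label{eq:numer}
\E[\ln\widehat W(va)]\ge\ln W(va)-\frac{\eta^2}{8n}.
\end{equation}
Next we bound the normalizer. Let $y(a)=\sqrt{W(va)/W(v)}-1$, and note that $y(a)\le1$. By Jensen's
inequality, for the logarithm and then for the square root,
\begin{equation}\label{eq:denom}
\E[\ln Z_v]\le\ln\sum_aP_i(a)\sqrt{W(va)}
=\frac12\ln W(v)+\ln\Big(1+\sum_aP_i(a)y(a)\Big)
\le\frac12\ln W(v)+\sum_aP_i(a)y(a).
\end{equation}
Let $\nu=\big(\sum_aE_i(a)y(a)^2\big)^{1/2}$ and $h=h(P_i,E_i)$. The first identity in \eqref{eq:W}
says that $\sum_aE_i(a)(1+y(a))^2=1$, that is, $\sum_aE_i(a)y(a)=-\nu^2/2$. Now write
\[
P_i=E_i+2\sqrt{E_i}\big(\sqrt{P_i}-\sqrt{E_i}\big)+\big(\sqrt{P_i}-\sqrt{E_i}\big)^2,
\]
multiply by $y$, and sum over $a$. Using Cauchy--Schwarz for the middle term and $y\le1$ for the
last,
\begin{equation}\label{eq:absorb}
\sum_aP_i(a)y(a)\le-\frac{\nu^2}2+2\nu h+h^2\le3h^2 .
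\end{equation}
The claim follows by substituting \eqref{eq:numer}, \eqref{eq:denom} and \eqref{eq:absorb} into the
expectation of \eqref{eq:drop}.
\end{proof}

\paragraph{Telescoping along the executed path.}
Let $v_0,\dots,v_L$ be the random path followed by $\sigma$ under $\bx\sim\bD$, where $L\le n$. Let
$i_j$ be the label of $v_j$ for $j<L$. These items are distinct, and no other item is reweighted.
We apply Claim~\ref{cl:node} at each $v_j$ with $C=D_{i_j}$ and average over the path:
\begin{equation}\label{eq:path}
\Phi(\bP)-\E[\Phi(\bP')]\ge
\frac12\,\E\Big[\sum_{j<L}\Big(\E_{a\sim D_{i_j}}[\ln W(v_ja)]-\ln W(v_j)\Big)\Big]
-3\sum_iQ_i(\sigma)h^2(P_i,E_i)-\frac{\eta^2}{16}.
\end{equation}
Given that the path has reached the internal node $v_j$, the value of item $i_j$ still has
distribution $D_{i_j}$, by independence. Hence
$\E_{a\sim D_{i_j}}[\ln W(v_ja)]=\E[\ln W(v_{j+1})\mid v_j]$, and the expected sum in
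\eqref{eq:path} equals
\[
\E[\ln W(v_L)]-\ln W(v_0)
=\E\big[\ln(1+\eta\,\ell(\sigma,\bx))\big]-\ln\big(1+\eta\,\ell(\sigma|\bE)\big)
\ge\eta\,\ell(\sigma|\bD)-\frac{\eta^2}2-\eta\,\ell(\sigma|\bE).
\]
The inequality uses $z-z^2/2\le\ln(1+z)\le z$ for $z\ge0$. Substituting in \eqref{eq:path} and
multiplying by $2/\eta$ proves Lemma~\ref{lem:stable}, since $\eta/2+\eta/8\le\eta$. \qed

\subsection{Calculating a Dominating Distribution from the Model}\label{sec:dominate}

Here we prove Theorem~\ref{thm:dominate}. For $\rho\in\R$ and $u\in[0,1]$, let
$\sh_\rho(u)=\sin^2z$, where $z$ is the point of $[0,\pi/2]$ nearest to $\theta(u)+\rho$. This is
non-decreasing in $u$. Algorithm~\ref{alg:dom} first projects $M$ onto the distributions whose
tails lie above a lower confidence bound $\lambda$, and then shifts the result upwards.

\begin{algorithm}[h]
\caption{\textsc{Dominate}}\label{alg:dom}
\begin{algorithmic}[1]
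\State \textbf{Input:} a model $M$, and $m$ samples with empirical tails $\widehat u$.
\State let $\lambda(a)=\sh_{-\delta_m}(\widehat u(a))$ for $a\in[k]$.
\State let $\psi$ be the least concave function on $[0,1]$ lying on or above the points $(0,0)$,
$(1,1)$ and $(\overline M(a),\lambda(a))$ for $a=2,\dots,k$.
\State \textbf{Output:} $P$ and $E$ with tails $\overline P(a)=\psi(\overline M(a))$ and
$\overline E(a)=\sh_{2\delta_m}(\overline P(a))$ for $a\in[k]$.
\end{algorithmic}
\end{algorithm}

\paragraph{$P$ and $E$ are valid distributions.}
As $M$ has full support, $1=\overline M(1)>\dots>\overline M(k)>\overline M(k+1)=0$. The graph of
$\psi$ is the upper convex hull of $k+1$ points, and $\psi(0)=0$, $\psi(1)=1$. Since
$\lambda(a)<1$ for all $a$, the last slope of $\psi$ is positive. By concavity, $\psi$ is strictly
increasing. So $P$ is a distribution with full support, and $\overline P\ge\lambda$. Also,
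$\overline E$ is non-increasing with $\overline E(1)=1$, so $E$ is a distribution.

\paragraph{Showing $C\sd E$.}
Suppose that the samples are accurate for $C$. For every $a\in[k]$,
\[
\theta(\overline P(a))+2\delta_m\ge\theta(\lambda(a))+2\delta_m
\ge\theta(\widehat u(a))+\delta_m\ge\theta(\overline C(a)).
\]
Hence $\overline E(a)\ge\overline C(a)$.

\paragraph{Showing $\KL(C\|P)\le\KL(C\|M)$.}
Accuracy also gives $\overline C\ge\lambda$. The ratio $w(a)=P(a)/M(a)$ is the slope of $\psi$ on
$[\overline M(a+1),\overline M(a)]$, so it is non-decreasing in $a$. If $w(a)>w(a-1)$, then $\psi$
has a corner at $\overline M(a)$, and so $\overline P(a)=\lambda(a)\le\overline C(a)$. Summation by
parts now gives
\[
\KL(C\|M)-\KL(C\|P)=\sum_aC(a)\ln w(a)
=\KL(P\|M)+\sum_{a=2}^k\big(\overline C(a)-\overline P(a)\big)\ln\frac{w(a)}{w(a-1)}\;\ge\;0 .
\]

\paragraph{Bounding $h^2(P,E)$.}
Let $\rho=2\delta_m$. Define $g(z)=\sin2z$ on $[0,\pi/2]$ and $g(z)=0$ elsewhere. Let
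$z_a=\theta(\overline P(a))$, and consider the disjoint intervals $I_a=(z_{a+1},z_a]$ for $a<k$ and
$I_k=(-\infty,z_k]$. As $\sin2z$ is the derivative of $\sin^2z$, we have $P(a)=\int_{I_a}g(z)\,dz$
and $E(a)=\int_{I_a}g(z+\rho)\,dz$. By the triangle inequality in each $L^2(I_a)$,
\[
h^2(P,E)\le\int_{-\rho}^{\pi/2}\Big(\sqrt{g(z)}-\sqrt{g(z+\rho)}\Big)^2dz .
\]
The function $g$ is $2$-Lipschitz, so the integrand is at most $\min\{2\rho,\,4\rho^2/g(z)\}$.
Suppose that $\rho\le\pi/4$. We use the second bound on $[\rho,\pi/2-\rho]$, and the first on the
rest of the range, which has length $3\rho$. This gives
\[
h^2(P,E)\le6\rho^2+4\rho^2\int_\rho^{\pi/2-\rho}\frac{dz}{\sin2z}
=\rho^2(6+4\ln\cot\rho)\le\rho^2(6+2\ln T)=\epsilon(m),
\]
where we used $\cot\rho\le1/\rho\le\sqrt T$. If $\rho>\pi/4$, then
$h^2(P,E)\le2\le6\rho^2\le\epsilon(m)$. This proves Theorem~\ref{thm:dominate}. \qed

\section{Handling General Distributions}\label{sec:general}

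We now prove Theorem~\ref{thm:general}. Since the domain size enters our bound only through its
logarithm, we can afford to use the samples themselves as the domain.

\paragraph{The algorithm.}
In period $t$, the \emph{grid} of item $i$ consists of the point $1$ and the first $m$ samples of
$X_i$. Here $m$ is the largest power of two that is at most $N_i^t$, and $m=0$ if $N_i^t=0$. We run
Algorithm~\ref{alg:main} with the grid in place of $[k]$, and with three changes.
\begin{itemize}
\item Whenever $m$ changes, $M_i^t$ is \emph{reset} to the uniform distribution on the new grid.
\item The samples passed to $\Dom$ are rounded up to the grid.
\item In the definition of $\Lambda$, the term $\ln k$ is replaced by $(1+\log_2T)\ln T$.
\end{itemize}
The policy $\sigma^t$ is executed on the true, unrounded values. A grid has at most $T$ points, so
the running time is polynomial in $n$ and $T$.

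\paragraph{The good event.}
We add a requirement to $G_t$: for all $i$ and $m\le N_i^t$, every interval that contains none of
the first $m$ samples of $X_i$ has $D_i$-mass at most $2\delta_m^2$. This is trivial if
$2\delta_m^2\ge1$. Otherwise, write the samples as images of uniform variables on $(0,1)$ under the
quantile function of $D_i$. The preimage of a violating interval is an interval longer than
$2\delta_m^2$. So it contains one of the at most $m$ intervals
$((j-1)\delta_m^2,\,j\delta_m^2)\subseteq(0,1)$, where $j$ is an integer. Each of these is missed
by all $m$ uniform variables with probability at most $e^{-m\delta_m^2}=T^{-4}$. As in
Lemma~\ref{lem:good}, we get $\Pr[G_t]\ge1-2/T$.

Let $C_i^t$ be the distribution of $X_i$ rounded up to the current grid, and suppose that $G_t$
holds. A rounded value exceeds a grid point $a$ exactly when the original value does. The accuracy
condition passes from the events $\{X_i\ge a\}$ to the events $\{X_i>a\}$ by taking limits from the
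right. So the rounded samples are accurate for $C_i^t$, and Theorem~\ref{thm:dominate} gives
\[
D_i\sd C_i^t\sd E_i^t\qquad\text{and}\qquad\KL(C_i^t\|P_i^t)\le\KL(C_i^t\|M_i^t).
\]
Call a maximal interval of $[0,1]$ without grid points a \emph{gap}. The grid uses at least half of
the samples, so every gap has $D_i$-mass at most $\kappa_i^t:=16\ln T/\max\{N_i^t,1\}$.

\paragraph{The stability lemma.}
In period $t$ we use the potential $\Phi_t(\bP)=\sum_i\KL(C_i^t\|P_i)$. Fix a node $v$ of
$\sigma^t$ labeled by $i$, and let $\varphi(a)=\ln W(va)$ for $a\in[0,1]$. Then
$\varphi\in[0,\eta]$. Moreover, $(W(va)-1)/\eta$ is an average of functions of $a$ with total
variation at most $V$, and $\ln$ is $1$-Lipschitz on $[1,\infty)$. So $\varphi$ has total variation
at most $\eta V$. Writing $r_I$ for the right endpoint of a gap $I$, under $G_t$ we have
\[
\big|\E_{C_i^t}[\varphi]-\E_{D_i}[\varphi]\big|
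\le\sum_{\text{gaps }I}D_i(I)\cdot\sup_{a\in I}|\varphi(r_I)-\varphi(a)|
\le\eta\,\kappa_i^t\min\{V,k\}.
\]
Indeed, the suprema add up to at most $\eta V$. Also, each is at most $\eta$, and at most $k$ gaps
have positive mass. We apply Claim~\ref{cl:node} with $C=C_i^t$, and then use this estimate to
replace $\E_{C_i^t}[\varphi]$ by $\E_{D_i}[\varphi]$. The telescoping argument in
\S\ref{sec:stable} did not need $\bD$ to be discrete. So Lemma~\ref{lem:stable} holds in period $t$
with $\Phi_t$ in place of $\Phi$, and with the additional term
\[
\min\{V,k\}\cdot\sum_iQ_i(\sigma^t)\,\kappa_i^t
\]
on its right-hand side.

\paragraph{Overall regret.}
We repeat the argument of \S\ref{sec:complete}. The potential starts at $0$, since each grid is
initially $\{1\}$. Between the reweighting of one period and the start of the next, it changes only
through resets. A reset raises it by at most $\ln T$, and each item is reset at most $1+\log_2T$
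times. So the potential term is at most $n(1+\log_2T)\ln T$. The Hellinger term is unchanged. By
\eqref{eq:count}, the additional terms add up to at most $16n\min\{V,k\}\ln T\,(2+\ln T)$ in
expectation. Hence
\[
\alpha\text{-}R(T)/\fm\le2n\Lambda/\eta+\eta T+2+16n\min\{V,k\}\ln T\,(2+\ln T).
\]
Now $\Lambda=O(\log^3T)$, and Theorem~\ref{thm:general} follows from the choice of $\eta$ as
before. \qed

\section{Applications}\label{sec:apps}

Theorem~\ref{thm:main} can replace the main theorem of \citet{AGNZ} in each of its applications,
with nothing further to verify. The gain is largest for problems with many possible values. For the
three problems below, we obtain $\alpha$-regret $O(\fm\sqrt{nT(\log k+\log^3T)})$ in polynomial
time, where the reductions of \citet{ZN26} and \citet{HKS26} give $\Ot(\fm\sqrt{nkT})$.

\begin{center}
\begin{tabular}{llll}
\toprule
Problem & $\alpha$ & Offline algorithm & $\fm$\\
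\midrule
Stochastic knapsack & $\frac12-\epsilon$ & \citet{Ma18} & total reward\\
Stochastic covering knapsack & $3$ & \citet{DHK16} & total cost\\
Stochastic $Q$-TSP & $O(1)$ & \citet{JLLS20} & maximum tour length\\
\bottomrule
\end{tabular}
\end{center}

For stochastic knapsack, $\Ot(\fm\sqrt{nT})$ regret was previously obtained with approximation
algorithms that satisfy strong monotonicity \citep{HG26}, and with an exact dynamic program that
may take exponential time \citep{HKS26}. Our bound needs no property of the offline algorithm
beyond its ratio, so it also applies to any future improvement of these ratios.

\section{Conclusion}

We showed that monotonicity of the optimal value suffices for $\Ot(\sqrt{nT})$ regret with any
approximation algorithm, and that the support size costs only a factor $\sqrt{\log k}$. Two
questions remain.

\paragraph{Long horizons.}
Theorem~\ref{thm:lower} shows that the term $\sqrt{nT\log k}$ is nearly tight when $T$ is about
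$n\log k$. It does not show this for larger $T$. For $\alpha=1$, a bound of
$(\sqrt{nT}+n\log k)\,\mathrm{polylog}(T)$ is not ruled out.

\paragraph{Censored feedback.}
The reweighting step does not use the value of the item being updated, but our confidence bounds
need uncensored samples. We do not know whether a logarithmic dependence on $k$ is possible under
censored feedback.

\appendix

\section{Lower Bound}\label{app:lower}

We prove Theorem~\ref{thm:lower} with a maximization problem built from a gadget on $20$ items. In
the gadget, a policy marks a small part of each domain. It is penalized if the realized values are
unmarked and pair up as $1$-entries of a fixed pseudorandom matrix. A policy that knows the
distributions marks all heavy values, and pseudorandomness then makes the penalty too small to
affect monotonicity. A learner cannot mark the heavy values that it has not yet seen.

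By decreasing $k$ by a factor of at most $16$, we assume that $k=(256\cdot4^J)^2$ for a large
integer $J$. For $j\in[J]$, split $[k]$ into $256\cdot4^j$ equal intervals, called the
\emph{level-$j$ cells}. Level $J$ has $\sqrt k$ cells of size $\sqrt k$, and $2^J=k^{1/4}/16$. Let
\[
\gamma=(\ln k)^{-21}\qquad\text{and}\qquad s=\Big\lfloor\frac{\ln k}{84\ln\ln k}\Big\rfloor,
\qquad\text{so that}\quad\gamma^s\ge k^{-1/4}.
\]

\subsection{A Pseudorandom Matrix}

Part (a) below is the usual argument that a random matrix is a two-source extractor \citep{CG88}.

\begin{lemma}\label{lem:matrix}
For large $k$, there is a matrix $B\in\{0,1\}^{k\times k}$ with the following properties, where
$\beta(x,y)=B(x,y)-\gamma$.
\begin{enumerate}
\item[(a)] If $\tau\le1$ and $p,q\in[0,\tau]^k$ each have sum at most $1$, then
$|p^\top\beta q|\le4\sqrt{\tau\ln k}$.
\item[(b)] For any set of at most $s$ rows, the set of columns with a $1$ in all these rows is
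non-empty, and each level-$J$ cell contains at most a $3/\sqrt k$ fraction of it. The same holds
with rows and columns exchanged.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the entries of $B$ be independent Bernoulli variables of mean $\gamma$. Consider a submatrix
with at most $m$ rows and at most $m$ columns. By Hoeffding's inequality, the sum of $\beta$ over
it exceeds $\sqrt{2m^3\ln k}$ in absolute value with probability at most $2k^{-4m}$. There are at
most $(k+1)^{2m}$ such submatrices. So, with probability $1-o(1)$, this happens for no $m\ge1$ and
no submatrix. For $\tau>0$, take $m=\lceil1/\tau\rceil\le2/\tau$. The vectors $p/\tau$ and $q/\tau$
are convex combinations of indicator vectors of sets of size at most $m$. Hence
$|p^\top\beta q|\le\tau^2\sqrt{2m^3\ln k}\le4\sqrt{\tau\ln k}$.

For (b), fix the rows. The number of suitable columns in a level-$J$ cell is binomial, with the
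same mean $\mu\ge\gamma^s\sqrt k\ge k^{1/4}$ for every cell. By the Chernoff bound, it lies in
$[\mu/2,3\mu/2]$ except with probability $2e^{-\mu/12}$. A union bound over the at most
$2\sqrt k\,(k+1)^s=e^{O(\log^2k)}$ choices completes the proof.
\end{proof}

\subsection{A Monotone Gadget}

The gadget has $20$ items with domain $[k]$. A policy is a family $A=(A_{i,j})$, for $i\in[20]$ and
$j\in[J]$, where $A_{i,j}$ is a union of exactly $2^j$ level-$j$ cells. The \emph{marked} set
$A_i=\bigcup_jA_{i,j}$ is a union of level-$J$ cells, and $|A_i|\le k/256$. The policy probes all
$20$ items and earns
\[
r(A,\bx)=1+\sum_{i}\phi(x_i)+b(A,\bx)-\Psi(A,\bx).
\]
Here $\phi(a)=a/k+\sum_j8^{-j}c_j(a)$, where $c_j(a)\in[256\cdot4^j]$ is the position of the
level-$j$ cell containing $a$. The bonus and the penalty are
\[
b(A,\bx)=\sum_{i,j}8^{-j}\,\1[x_i\in A_{i,j}],\qquad
\Psi(A,\bx)=\prod_{i=1}^{20}\1[x_i\notin A_i]\cdot\prod_{l=1}^{10}\beta(x_{2l-1},x_{2l}).
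\]
We have $-\gamma\le\Psi\le1$ and $0\le\phi\le257$. Therefore $0\le r\le r_0:=6000$.

Fix any product distribution $\bD$, and let $\tau(A)=\max_i\max_{a\notin A_i}D_i(a)$. The
expectation of $\Psi$ is a product over the ten pairs of items. By Lemma~\ref{lem:matrix}(a), each
factor has absolute value at most $4\sqrt{\tau(A)\ln k}$. So
\begin{equation}\label{eq:penalty}
|\Psi(A|\bD)|\le(16\,\tau(A)\ln k)^5 .
\end{equation}
Let $A^\circ$ be the \emph{greedy} policy, which takes the $2^j$ most likely level-$j$ cells for
each item and each $j$. It maximizes $b(\cdot|\bD)$, and $\tau(A^\circ)\le2^{-J}$.

\begin{claim}\label{cl:light}
Every optimal policy $A$ for $\bD$ has $\tau(A)<2^{1-J}$.
\end{claim}
\begin{proof}
Suppose that $\tau=\tau(A)\ge2^{1-J}$, and let $D_i(a)=\tau$ with $a\notin A_i$. Choose $j\in[J]$
with $\tau/4<2^{-j}\le\tau/2$. The least likely cell in $A_{i,j}$ has mass at most $\tau/2$.
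Replacing it by the level-$j$ cell containing $a$ raises the expected bonus by at least
$8^{-j}\tau/2\ge\tau^4/128$. Since $A^\circ$ maximizes the bonus and $A$ is optimal,
\[
\tau^4/128\;\le\;b(A^\circ|\bD)-b(A|\bD)\;\le\;\Psi(A^\circ|\bD)-\Psi(A|\bD).
\]
By \eqref{eq:penalty}, the right-hand side is at most $2(16\tau\ln k)^5$. This gives
$\tau=\Omega(\ln^{-5}k)$, and so $\tau^4=\Omega(\ln^{-20}k)$. But $\Psi\ge-\gamma$, so the
right-hand side is also at most $(16\cdot2^{-J}\ln k)^5+\gamma=O(\ln^{-21}k)$. For large $k$ this is
a contradiction.
\end{proof}

\begin{lemma}\label{lem:gadget}
In the gadget, $\bD\sd\bE$ implies $\OPT(\bD)\le\OPT(\bE)$.
\end{lemma}
\begin{proof}
Let $A$ be optimal for some product distribution, and fix an item $i$. Let $g(a)$ be the expected
reward of $A$ under that distribution when $x_i$ is set to $a$. We claim that $g$ is increasing.
Each function $c_j(a)+\1[a\in A_{i,j}]$ is non-decreasing in $a$. So the terms other than $\Psi$
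increase by at least $1/k$ from $a$ to $a+1$. For $\Psi$, we bound the factor of the pair
containing $i$ by $1$. For the other nine pairs we use Lemma~\ref{lem:matrix}(a) and
Claim~\ref{cl:light}. For every $a$, the expected penalty therefore has absolute value
$O((k^{-1/4}\ln k)^{9/2})=o(1/k)$, and $g$ is increasing.

It suffices to prove the lemma when $\bD$ and $\bE$ differ in one item $i$. Along the segment from
$\bD$ to $\bE$, the optimal value is the maximum of finitely many affine functions, one for each
policy. At every point of the segment, a policy attaining the maximum has slope
$\E_{E_i}[g]-\E_{D_i}[g]\ge0$. So the optimal value is non-decreasing along the segment.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:lower}}

\paragraph{The problem.}
Let $d\ge0$ be the largest integer with $20\cdot2^d+d\le n$, so that $2^d=\Omega(n)$. There are $d$
\emph{selector} items with domain $\{0,1\}$, and one copy of the gadget for each $c\in\{0,1\}^d$.
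Any remaining items are never probed. A policy consists of a gadget policy $A^c$ for every $c$. It
probes the selectors, which reveal some $c$, and then runs $A^c$ on copy $c$. It earns the gadget
reward plus $r_0\|c\|_1$. Thus $\fm=r_0(d+1)=O(\log n)$.

The optimal value is $\E_c[\OPT^c+r_0\|c\|_1]$, where $\OPT^c\in[0,r_0]$ is the optimal value of
copy $c$. The expression in brackets is non-decreasing in each bit of $c$. Together with
Lemma~\ref{lem:gadget}, this shows that the problem is monotone.

\paragraph{The hard distributions.}
We choose $\bD$ at random. The selectors are uniform. Independently for each copy and each of its
ten pairs, draw two lists $y,z\in[k]^s$, uniformly subject to $B(y_p,z_q)=1$ for all $p,q\in[s]$.
Such lists exist by Lemma~\ref{lem:matrix}(b). The first item of the pair gets the list $y$ and the
second gets $z$. In each period, an item is realized by reading its list at an independent uniform
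index.

Consider one copy with such a distribution. Each factor $\beta$ in the penalty always equals
$1-\gamma$. Since $s\le2^J$, the greedy policy marks all list entries. So it has the largest
possible bonus and no penalty. A gadget policy $A$ therefore falls short of the optimum by at least
\begin{equation}\label{eq:short}
\Psi(A|\bD)=(1-\gamma)^{10}\cdot\Pr[X_i\notin A_i\text{ for all }i\in[20]].
\end{equation}

\paragraph{Bounding the regret.}
Fix a period $t$ and $i\in[20]$. Let $A$ be the learner's policy for the copy selected in period
$t$, and consider the list entry read by item $i$ of that copy. The probability that an earlier
period selected the same copy and read this list at the same index is at most $(t-1)/(2^ds)$.
Suppose that this did not happen. Condition on the learner's coins, on all selectors and indices up
to period $t$, and on all other list entries. This determines $A$. The entry itself is uniform on a
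set of the kind in Lemma~\ref{lem:matrix}(b), so it lies in $A_i$ with probability at most
$3|A_i|/k\le3/256$.

For $t-1\le2^ds/80$, a union bound shows that some item is marked with probability at most
$\frac14+\frac{60}{256}<\frac12$. By \eqref{eq:short}, the expected regret of such a period is at
least $(1-\gamma)^{10}/2\ge\frac14$. No period has negative regret. So some $\bD$ forces regret at
least $\frac14\min\{T,\,2^ds/80\}$. Theorem~\ref{thm:lower} follows, since
$2^ds=\Omega(n\log k/\log\log k)$ and $\fm=O(\log n)$. \qed

\end{document}
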